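# A Dichotomy for Energy Minimization with Submodular and Supermodular Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise energy with ordered labels defines a signed graph. An edge is positive if its term is submodular and negative if its term is supermodular; an arbitrary term counts as one edge of each sign. Shekhovtsov et al. [19] showed that if every interaction has a single sign, the standard LP relaxation reduces to max-flow. We determine for which signed graphs the energy itself can be minimized efficiently.

Two reasons for tractability are classical: small treewidth, and the absence of frustrated cycles [12, 18]. One width parameter combines them [13]. For two labels there are further reasons, of a topological kind [9, 2, 8, 5]. We prove that for more labels there are none:

a) Assuming FPT ≠ W[1], minimization over a recursively enumerable class of signed graphs is polynomial if and only if the class has bounded width.

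b) Unconditionally, exact LP relaxations of polynomial size exist if and only if the width is bounded.

c) For minor-closed classes, a) holds already with three labels. In particular, the three-label problem is intractable on a square grid with a single frustrated square, and on graphs without two disjoint frustrated cycles.

The main tool is a universality theorem. A planar submodular energy whose boundary carries $c$ variables and their negatives, in any order, can express every pairwise function of these variables. Its number of nodes depends only on $c$.

## 1 Introduction

**Outline.** Sect. 2 defines the problem and the width, and reviews what is known. Sect. 3 treats the tractable case. Sect. 4 proves the universality theorem (Theorem 1). Sect. 5 derives the dichotomy (Theorem 2) and the bound on LP size (Corollary 1). Sect. 6 uses binarization to bring the number of labels down to three (Theorem 3). The appendix contains the graph-theoretic part of the argument.

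**Notation.** The symbol $\delta_{\{R\}}$ equals 1 if $R$ holds and 0 otherwise. The *oscillation* of a function is its maximum minus its minimum. For a set $X$ of nodes of a graph $\Sigma$, we write $\Sigma[X]$ for the induced subgraph, $\Sigma-X$ for the graph with $X$ deleted, and $\partial X$ for the set of neighbors of $X$ outside $X$.

FPT ≠ W[1] is the assumption that a clique of size $c$ in an $n$-node graph cannot be found in time $F(c)\,n^{O(1)}$ for any computable $F$ [7]. The Exponential Time Hypothesis (ETH) implies that 3-colorability of $m$-node graphs cannot be decided in time $2^{o(m)}$ [11].

## 2 Energy Minimization on Signed Graphs

A *signed graph* $\Sigma=(\mathcal V,\mathcal E)$ is a finite loopless graph, possibly with parallel edges, in which every edge is positive or negative. Let each node $s$ have a finite linearly ordered set of labels. An *energy on* $\Sigma$ is a function

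$$E(\mathrm x)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{e=st\in\mathcal E}\theta_e(x_s,x_t), \tag{1}$$

in which the unary terms are arbitrary, the terms of positive edges are submodular, and the terms of negative edges are supermodular. Here $\theta_e$ is *submodular* if

$$\theta_e(i,j)+\theta_e(i',j')\le\theta_e(i,j')+\theta_e(i',j)\qquad\text{for all } i<i',\ j<j',$$

and *supermodular* if $-\theta_e$ is submodular.

For a class $\mathcal C$ of signed graphs, $\mathrm{MIN}(\mathcal C)$ is the problem of minimizing an energy on a given $\Sigma\in\mathcal C$. The terms are given as tables of rationals. $\mathrm{MIN}_3(\mathcal C)$ is its restriction to at most three labels per node.

**Lemma 1** (Decomposition, see [19, Lemma 3])**.** Every pairwise term is the sum of a submodular and a supermodular term, computable in polynomial time.

Thus two parallel edges of opposite signs model an unrestricted interaction.

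Substituting nondecreasing maps for the arguments of a term preserves submodularity and supermodularity. Hence, by repeating labels, we may always give all nodes the same number $K$ of labels.

**Hard terms.** Let $\varphi,\varphi'$ be nondecreasing and integer-valued. The constraint $\varphi(x_s)=\varphi'(x_t)$ is expressed by the submodular term $M(\varphi(x_s)-\varphi'(x_t))^2$. The constraint $\varphi(x_s)=-\varphi'(x_t)$ is expressed by the supermodular term $M(\varphi(x_s)+\varphi'(x_t))^2$. For 0-1 variables, $z\le z'$ is expressed by the submodular term $Mz(1-z')$.

We call such terms *hard*, and the others *soft*. Our hard terms will always be simultaneously satisfiable. They can therefore be treated as constraints, with $M$ chosen at the end to exceed the total oscillation of the soft terms.

**Minors.** *Switching* a node changes the signs of its edges. The sign of a path or cycle is the product of its edge signs. A negative cycle is *frustrated*. A graph without frustrated cycles is *balanced*; equivalently, switchings can make all its edges positive. A *minor* is obtained by switching, deleting nodes or edges, and contracting positive edges (loops are discarded).

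**Statement 1.** Let $\Sigma'$ be a given minor of $\Sigma$. Every energy on $\Sigma'$ converts in polynomial time into an energy on $\Sigma$ with the same minimum. Labelings of $\Sigma'$ lift to labelings of equal energy, by a map that does not depend on the terms.

*Proof.* Undo a deletion by a zero term, a contraction by a hard equality, and a switching by reversing the order of labels. □

### 2.1 Width

A *balanced decomposition* of $\Sigma$ is a tree decomposition with bags $B_\tau$, together with *apex sets* $A_\tau\subseteq B_\tau$, such that

- $\Sigma[B_\tau\setminus A_\tau]$ is balanced, and
- $|(B_\tau\cap B_{\tau'})\setminus A_\tau|\le1$ for every neighbor $\tau'$ of $\tau$.

The *width* of $\Sigma$ is the least possible value of $\max_\tau|A_\tau|$. This is the signed form of the bipartite treewidth of Jaffke et al. [13].

Width 0 means that $\Sigma$ is balanced, and then (1) is minimized by one minimum cut [12, 18]. If all interactions are unrestricted, the width differs from treewidth by at most one. In that case treewidth is known to be the border of tractability [10]; see [4] for valued structures. Dichotomies such as [15] restrict the terms but not the graph, so they do not see where the two signs are placed.

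The placement of signs has been studied mainly for two labels. There, tightness of the triplet relaxation is characterized by a forbidden signed minor [22]. The basic two-label problem, maximum weight stable set, is polynomial on planar graphs with two odd faces [9], on graphs without two disjoint odd cycles [2], and on larger classes [8, 5]. These classes have unbounded width [5]. Our results show that these algorithms have no counterpart for three labels, unless FPT = W[1].

## 3 LP-relaxation for Bounded Width

The *relaxation of level* $k\ge2$ has a probability distribution $\mu_S$ on the labelings of each set $S$ of at most $k$ nodes. The distributions must agree on common subsets, and the objective is the sum of the expected values of the terms of (1).

The next statement is the easy half of the dichotomy. Related two-label results are the tightness theorem for almost balanced models [23] and the dynamic programs of [13].

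**Statement 2.** If $\Sigma$ has width at most $w$, then the relaxation of level $w+2$ has value $\min E$ for every energy $E$ on $\Sigma$.

*Proof.* Let $\mu$ be feasible. It suffices to construct a random labeling whose expected energy is at most the cost of $\mu$.

Consider a bag $B$ with apex set $A$. Reverse label orders so that all terms within $B\setminus A$ are submodular. Draw $\mathrm x_A$ from $\mu_A$ and, independently, a uniform $\xi\in(0,1)$. Give each $s\in B\setminus A$ the $\xi$-quantile of $\mu_{A\cup\{s\}}(\,\cdot\mid \mathrm x_A)$.

The resulting distribution agrees with $\mu$ on $A$ and on each set $A\cup\{s\}$. So all terms of the bag keep their expectations, except possibly those joining two nodes $s,t\in B\setminus A$. Given $\mathrm x_A$, the distribution $\mu_{A\cup\{s,t\}}$ couples the conditional marginals of $s$ and $t$. Among all couplings, the quantile coupling minimizes the expectation of a submodular term (cf. [19, Sect. 8]). Hence these expectations do not increase.

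The intersection of two adjacent bags has at most one node outside either apex set. Both bag distributions therefore agree with $\mu$ on it, and the distributions can be glued along the tree. Every term lies in some bag, which proves the claim. □

A minimizer is found by fixing labels one at a time with unary penalties. The relaxation refers neither to the decomposition nor to the label orders, so neither has to be known.

## 4 Planar Submodular Networks

A *network* is an energy with only submodular pairwise terms, whose graph is drawn in a closed disk without crossings. The drawing meets the boundary only in some nodes, called *terminals*.

Let $D=\{-N,\dots,N\}$ with $N\ge1$. We use two kinds of nodes. A *plain* node has label set $D$. A *bridge* has labels $(h,l)\in D^2$, ordered lexicographically with $h$ the leading coordinate.

A bridge is meant to pass $h$ in one direction and $l$ in the other. The coordinate $h$ is a nondecreasing function of the label, so a hard term can copy it to a neighbor. The coordinate $l$ is not monotone, and copying it requires an extra summand.

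**Statement 3.** For every $C\ge4N$, the following term is submodular:

$$\psi_C\big(x,(h,l)\big)=(x-l)^2-C\,h\,x. \tag{2}$$

*Proof.* Up to unary terms it equals $-x\,(2l+Ch)$. The function $2l+Ch$ increases with $l$, and it changes by $C-4N\ge0$ from $(h,N)$ to $(h+1,-N)$. So it is nondecreasing, and minus the product of two nondecreasing functions is submodular. □

We call $-Chx$ the *side term*. The next proof arranges for all side terms to cancel.

**Theorem 1.** *Fix distinct points $s_1,t_1,\dots,s_c,t_c$ on the boundary of the disk, in any order. For every function $f(u)=\sum_{i<j}f_{ij}(u_i,u_j)$ on $D^c$ there is a network with these terminals such that*

$$\min\{E(\mathrm x)\mid x_{s_i}=u_i,\ x_{t_i}=-u_i\ \ \forall i\}=f(u)\qquad\forall u\in D^c. \tag{3}$$

*The network has $2^{O(c)}$ nodes and edges, and at most $|D|^2$ labels per node. It is computable in time $2^{O(c)}$ times a polynomial in the size of the tables $f_{ij}$. Its graph, and a labeling $\mathrm x(u)$ attaining (3), do not depend on $f$.*

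*Proof.* We use induction on $c$, starting from the empty network for $c=0$. All networks will have the following form.

- Every node is plain or a bridge. Terminals are plain and have degree one.
- Every edge between plain nodes is a hard equality, called a *wire*.
- A bridge has four edges, all leading to plain nodes. Two opposite ones, its *upper* edges, carry the hard term $x=h$. The other two, its *lower* edges, carry soft terms.

Any edge can be subdivided by a plain node that copies a plain end of the edge through a wire. This preserves both the form and (3).

Take the network for $f'=\sum_{i<j<c}f_{ij}$. We add the variable $u_c$ in five steps.

**I. A curve through all nodes.** Draw a spanning tree of the dual graph. It has one point in each face inside the disk and crosses each edge at most once. Add a branch leading to the boundary point $t_c$. For every non-terminal node, add a branch that ends next to this node, inside an incident face. Let $P^-$ be a thin neighborhood of the resulting tree.

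Enlarge $P^-$ at the ends of the latter branches as follows.

- At a plain node, extend $P^-$ until its boundary touches the node.
- At a bridge, the branch ends between an upper and a lower edge. Add the small half-disk centered at the bridge that is bounded by the two lower edges and contains the beginning of this upper edge.

The set $P^-$ is a topological disk. A simple curve $\gamma$ separates it from the rest $P^+$ of the disk. We call $P^+$ and $P^-$ *pages*, as in book embeddings [3]. The point $t_c$ belongs to $P^-$, while $s_c$ and all old terminals belong to $P^+$.

The curve $\gamma$ passes through every non-terminal node. At a bridge it follows the two lower edges for a short distance. Apart from this it crosses each edge at most three times.

Subdivide the edges wherever $\gamma$ crosses, joins or leaves them. Now all non-terminal nodes and all lower edges lie on $\gamma$. Every other edge runs inside one page; call such edges *arcs*. The two upper edges of a bridge are arcs in different pages.

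**II. Arcs in both pages.** Each plain node on $\gamma$ has at most one incident lower edge. Next to each such node, on a side where it has no lower edge, place a plain twin on $\gamma$. Join the two by two wires drawn close to $\gamma$, one in each page. This does not change (3).

Let $n_s^+$ and $n_s^-$ count the arcs at a node $s$ in $P^+$ and $P^-$. Both numbers are now positive for every non-terminal node. Each old terminal has exactly one arc, and it lies in $P^+$.

Write $y_s=x_s$ if $s$ is plain, and $y_s=h$ if $s$ is a bridge with label $(h,l)$. The hard terms of the network are exactly the conditions $y_s=y_t$ on the arcs $st$. Let $E_0$ be the sum of its soft terms, and let $W$ be an integer larger than their total oscillation.

**III. Crossing the arcs.** Replace each arc $st$ by a path $s,p,b,q,t$, where $p,q$ are new plain nodes and $b$ is a new bridge. The outer edges carry the hard terms $x_p=y_s$ and $x_q=y_t$. The edges $pb$ and $qb$ are the lower edges of $b$. The edge $pb$ carries $W\psi_C$, where

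$$C=\begin{cases}4N\,n_s^- & \text{if $s$ is not a terminal and the arc lies in } P^+,\\ 4N\,n_s^+ & \text{if $s$ is not a terminal and the arc lies in } P^-,\\ 4N & \text{if $s$ is a terminal.}\end{cases} \tag{4}$$

The edge $qb$ is treated in the same way, with $t$ in place of $s$.

The arcs cut each page into regions, and adjacency of regions across arcs forms a tree. Put a plain node in every region. Join each new bridge by upper edges to the nodes of the two regions beside it. Finally, join $s_c$ and $t_c$ by wires to the nodes of their regions. The result is a network of the required form.

**IV. Cancellation.** Fix the terminals as in (3), and consider a labeling that satisfies the hard terms. Within a page, upper edges connect all region nodes and all new bridges. Hence every new bridge has $h=u_c$ in $P^+$ and $h=-u_c$ in $P^-$.

Group the new side terms by the arc end $s$ to which they belong. By (4), those of a non-terminal node sum to

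$$-4NW\,y_s\,\big(n_s^+n_s^-\,u_c+n_s^-n_s^+\,(-u_c)\big)=0.$$

Those of the two terminals $s_i,t_i$, for $i<c$, sum to

$$-4NW\,u_c\,\big(u_i+(-u_i)\big)=0.$$

The energy therefore equals

$$E_0+W\sum_{\text{arcs } e=st}\big[(y_s-l_e)^2+(y_t-l_e)^2\big], \tag{5}$$

where $l_e$ is the second coordinate of the new bridge on $e$. By the choice of $W$, all squares vanish in a minimizer. This restores exactly the old conditions $y_s=y_t$. So the minimum is $f'(u_1,\dots,u_{c-1})$. It is attained by extending the old labeling $\mathrm x(u_1,\dots,u_{c-1})$ by copying values.

**V. The new terms.** For each $i<c$, use Lemma 1 to write $f_{ic}=g+g'$ with $g$ submodular and $g'$ supermodular. Add $g(x_p,h)$ to the new lower edge $pb$ next to $s_i$. Add $g'(-x_p,h)$ to the new lower edge next to $t_i$. Both added terms are submodular. The hard terms force their sum to equal $f_{ic}(u_i,u_c)$, which gives (3).

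Steps I–III multiply the size of the graph by at most a constant and add a constant, so the size is $2^{O(c)}$. After clearing denominators, each round adds only polynomially many bits to the numbers. Neither the graph nor the extended labeling depends on $f$. □

## 5 The Dichotomy

A *$(c,g)$-twisted grid* is a positive grid with at least $g$ rows and $g$ columns, together with $c$ disjoint negative edges, the *handles*, whose ends all lie on one side of the grid.

**Statement 4.** For all $c$ and $g$ there is $w$ such that every signed graph of width greater than $w$ has a $(c,g)$-twisted grid as a minor.

Results of this kind go back to Reed [16]. A grid theorem for bipartite treewidth, due to Campbell, Gollin, Hendrey and Wiederrecht, is announced in [13]. We claim no novelty for Statement 4, and prove it in the appendix for completeness.

We also use a standard consequence of grid drawings of planar graphs (e.g. [20]). A graph of size $n$ drawn in a disk is a minor of every grid whose sides exceed a fixed polynomial in $n$. Its terminals can be rooted, in their order, at any prescribed nodes of one side. The minor can be found in polynomial time.

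**Theorem 2.** *Let $\mathcal C$ be a recursively enumerable class of signed graphs.*

*(a) If $\mathcal C$ has bounded width, then $\mathrm{MIN}(\mathcal C)$ is solvable in polynomial time.*

*(b) Otherwise $\mathrm{MIN}(\mathcal C)$ is W[1]-hard when parameterized by the size of the graph. In particular, it is not solvable in polynomial time unless FPT = W[1].*

*Proof.* Part (a) follows from Statement 2.

For (b), suppose we must decide whether a graph $G$ has a clique of size $c$. Identify the nodes of $G$ with elements of $D$, where $N=|V(G)|$. Let $f_{ij}(u_i,u_j)$ be 0 if $u_i,u_j$ are adjacent nodes, and 1 otherwise. Then $\min f=0$ exactly when the clique exists.

Choose $g=2^{O(c)}$ large enough for the grid to accommodate the networks of Theorem 1. Enumerate $\mathcal C$ until a graph $\Sigma$ with a $(c,g)$-twisted grid minor appears. This happens by Statement 4, after a time that depends only on $c$.

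Call the ends of the $i$-th handle $s_i$ and $t_i$. Apply Theorem 1 to $f$, with the terminals in the order in which they occur along the side of the grid. Put the supermodular hard term $x_{t_i}=-x_{s_i}$ on the $i$-th handle. By (3), the resulting energy has minimum $\min f$.

Its signed graph is a minor of $\Sigma$, so Statement 1 transfers it to $\Sigma$. The reduction takes time $F(c)\,N^{O(1)}$ for a computable $F$, and $\Sigma$ depends only on $c$. □

The same construction rules out all small linear programs, with no complexity assumption. Let $\mu(\mathrm x)$ be the indicator vector of a labeling, so that $E(\mathrm x)=\langle\mu(\mathrm x),\theta\rangle$. An *exact relaxation* for $(\Sigma,K)$ is a polyhedron that contains all $\mu(\mathrm x)$ and on which $\min\langle\mu,\theta\rangle=\min E$ for every $K$-label energy on $\Sigma$. Its *size* is the least number of inequalities describing it, with auxiliary variables allowed.

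**Corollary 1.** A class of signed graphs has exact relaxations of size polynomial in $|\Sigma|$ and $K$ if and only if it has bounded width.

*Proof.* Sufficiency is Statement 2. Suppose the width is unbounded. Fix $c\ge2$, take $\Sigma$ as in the last proof, and let $K=|D|^2$. Given an exact relaxation of size $R$, LP duality shows that the matrix with entries $E(\mathrm x)-\min E$, indexed by energies and labelings, has nonnegative rank at most $R$ [24].

Let each $u_i$ encode $\lfloor\log_2|D|\rfloor$ bits. Then $u$ encodes a vector $\beta\in\{0,1\}^m$, where $m=c\lfloor\log_2|D|\rfloor$. For nonzero $\alpha\in\{0,1\}^m$, the function $f_\alpha=(1-\langle\alpha,\beta\rangle)^2$ is a sum of pairwise terms in $u$, and its minimum is 0.

The labelings $\mathrm x(u)$ do not depend on $\alpha$. Hence the matrix above contains $(1-\langle\alpha,\beta\rangle)^2$ as a submatrix. With the row $\alpha=0$ added, this submatrix has nonnegative rank at least $1.5^m$ [14]. So $R\ge1.5^m-1\ge K^{c/4}$ for large $N$, while $\Sigma$ stays fixed. Since $c$ is arbitrary, no polynomial bounds $R$. □

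## 6 Transformation to Three Labels

The binarization studied in [19], which goes back to [12, 18], replaces $x_s$ by the bits $z_{s,k}=\delta_{\{x_s\ge k\}}$, one for each label $k$ except the lowest. A submodular term becomes a sum of unary terms and of products $\eta\,z_{s,i}z_{t,j}$ with $\eta\le0$. Hard terms keep the bits of each node in decreasing order.

This transformation destroys planarity. One additional label is enough to restore it.

**Lemma 2.** A network with explicit finite tables can be transformed in polynomial time into a network with at most three labels per node, with the following properties. Each terminal $s$ is replaced by consecutive terminals $z_{s,k}$, in any prescribed order. The labelings of the old network correspond one-to-one, with equal energy, to the labelings of the new one that satisfy its hard terms.

*Proof.* Binarize the energy. Draw the bits of $s$ in a small disk around $s$, and draw the edges arising from $st$ as parallel curves along $st$. If $s$ is a terminal, lead a hard equality from each of its bits to the boundary, in the prescribed order. With straight segments in general position inside the small disks, there are polynomially many crossings, and all of them lie in these disks.

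Inside the disk of $s$, every curve starts at a bit of $s$. Subdivide the curve into hard equalities that carry copies of this bit, and move its term to a part without crossings.

Now two curves that cross carry bits $z_{s,k}\ge z_{s,k'}$ of the same node, where $k\le k'$. Replace the crossing by a node with label $y\in\{0,1,2\}$. Impose $z=\delta_{\{y\ge1\}}$ on the two edges of the first curve and $z=\delta_{\{y\ge2\}}$ on those of the second. These are submodular hard terms. They pass both bits, and every ordered assignment of the bits satisfies them in exactly one way. □

Consider disjoint pairs of points on a line. Call them *serial* if the intervals they span are disjoint, *nested* if these intervals form a chain under inclusion, and *crossing* if every two pairs interleave. These are the three *patterns*. For a pattern $\pi$, let $\mathcal G_\pi$ consist of all positive graphs drawn in a disk, together with negative handles that pair the terminals in the pattern $\pi$.

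**Statement 5.** Let $\pi$ be nested or crossing. Then $\mathrm{MIN}_3(\mathcal G_\pi)$ is not polynomial unless FPT = W[1]. Under ETH it cannot be solved in time $n^{o(\log n)}$, where $n$ is the input size.

*Proof.* Apply Theorem 1 with the terminal order $s_1,\dots,s_c,t_c,\dots,t_1$ in the nested case and $s_1,\dots,s_c,t_1,\dots,t_c$ in the crossing case. Write the hard terms as finite penalties and apply Lemma 2.

The condition $x_{t_i}=-x_{s_i}$ is equivalent to

$$z_{s_i,k}+z_{t_i,1-k}=1,\qquad k=-N+1,\dots,N.$$

Impose each of these equations by a handle. Order the bits of each terminal so that all handles are nested, or all are crossing. We obtain an instance of $\mathrm{MIN}_3(\mathcal G_\pi)$ with minimum $\min f$. For the clique function $f$ its size is $2^{O(c)}N^{O(1)}$, which proves the first claim.

For the second claim, split the nodes of an $m$-node graph into $c=\lceil\sqrt m\rceil$ groups of size at most $c$. Take $N=3^c$, let $u_i$ encode a 3-coloring of the $i$-th group, and let $f$ count the monochromatic edges. The instance has size $n=2^{O(\sqrt m)}$. Time $n^{o(\log n)}$ would thus be $2^{o(m)}$. □

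**Statement 6.** If $\pi$ is serial, then $\mathrm{MIN}_3(\mathcal G_\pi)$ is NP-hard.

*Proof.* It is NP-hard to minimize $\sum_{i,j}J_{ij}u_iv_j$ over $u,v\in\{-1,1\}^m$ (see [1]). We use plain nodes and bridges with $D$ replaced by $\{-1,1\}$.

For each $i$, hang a bundle of vertical *rails*, numbered $r=-m,\dots,m$, from the top of the disk. The bundles stand side by side. Consecutive rails of a bundle are wired to two adjacent terminals, joined by a handle that forces opposite values. These handles are serial, and rail $r$ carries $(-1)^ru_i$.

Draw $m$ horizontal *lanes*, numbered from the top. Rail $r$ passes over lanes $1,\dots,m-|r|$ through bridges, with its own edges as the upper edges. Along a lane, plain nodes alternate with bridges, and both ends are plain. All lower edges carry $W\psi_4$.

If $r\ne0$, the rail ends with a *contact* edge to the plain node of lane $m-|r|+1$ below it. This edge carries $-4Wax$, where $a$ is the value of the rail and $x$ is that of the lane node.

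In every bundle, lane $j$ thus passes under the rails with $|r|\le m-j$ and has contacts with the two rails next to them. A lane node between two bridges of one bundle receives two opposite side terms. At any other lane node, each side term is cancelled by the contact with the neighboring rail. Only the squares in (2) remain.

Add $J_{ij}u_ix=\pm J_{ij}ax$ to one contact between bundle $i$ and lane $j$. For $W>2\sum|J_{ij}|$ the contacts remain submodular, and in a minimizer each lane has a single value $v_j$. So the minimum is $\min\sum J_{ij}u_iv_j$. Lemma 2 now reduces the four labels to three. Each terminal has only one bit, so the handles stay serial. □

**Theorem 3.** *Let $\mathcal C$ be a class of signed graphs closed under minors. If $\mathcal C$ has bounded width, then $\mathrm{MIN}_3(\mathcal C)$ is polynomial. Otherwise it is not polynomial unless FPT = W[1], and under ETH it cannot be solved in time $n^{o(\log n)}$.*

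*Proof.* The first claim is Statement 2. If the width is unbounded, then $\mathcal C$ contains $(c,g)$-twisted grids for all $c$ and $g$, by Statement 4.

Any two handles are serial, nested or crossing. By Ramsey's theorem we can delete handles so that many remain and all follow one pattern. Some pattern $\pi$ therefore occurs with $c$ and $g$ both arbitrarily large. Every graph in $\mathcal G_\pi$ is a minor of such a grid, so $\mathcal G_\pi\subseteq\mathcal C$.

Now apply Statement 5 or 6. In the serial case NP-hardness gives both conclusions, because P = NP implies FPT = W[1], and ETH excludes quasi-polynomial algorithms for NP-hard problems. □

**Corollary 2.** The lower bounds of Theorem 3 hold for three-label energies

(a) on square grids in which exactly one unit square is frustrated;

(b) on signed graphs without two node-disjoint frustrated cycles.

*Proof.* (a) In the $2g\times2g$ grid, let the negative edges be those joining the two middle columns in the upper $g$ rows. Only the central square is frustrated. The lower half is a positive grid, and the upper half contains $g$ disjoint nested negative paths attached to it. So every graph of $\mathcal G_{\rm nested}$ is a minor of such a grid of polynomial size, and the minor can be found in polynomial time. Apply Statements 1 and 5.

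(b) A graph in $\mathcal G_{\rm crossing}$ embeds in the projective plane with each handle passing once through the crosscap. Its frustrated cycles are one-sided, and any two one-sided cycles meet. Apply Statement 5. □

We do not know whether the two problems of Corollary 2 are NP-hard. Because of the factor $2^{O(c)}$ in Theorem 1, our bounds leave room for a quasi-polynomial algorithm.

## Appendix: Twisted Grids in Graphs of Large Width

An *$r$-wall* is a subdivided hexagonal grid with $r$ disjoint horizontal paths (*rows*) and $r$ disjoint vertical paths (*columns*). It is 2-connected. It contracts to the $r\times r$ grid, its bricks becoming the unit squares. We use three facts.

(A) ([17]; for this form see [21, Sect. 4.2].) For every $r$ there is $q\ge r$ with the following property. Let $Z$ be a set of nodes of a graph $G$. Suppose that for every $X$ with $|X|<q$, some component of $G-X$, called *heavy*, contains more than two thirds of $Z$. Then $G$ has an $r$-wall such that, for every $X$ with $|X|<r$, the heavy component of $G-X$ contains all rows that avoid $X$.

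(B) ([6].) An *$A$-path* has two distinct ends in $A$ and no other node in $A$. A signed graph has either $c$ disjoint negative $A$-paths, or a set of at most $2c-2$ nodes that meets all negative $A$-paths.

(C) In a 2-connected graph with a frustrated cycle, any two nodes are joined by paths of both signs. Indeed, link them to the cycle by two disjoint paths and go around the cycle either way.

**Lemma 3.** Let $g\ge6c+2$ and $r=12cg(2g+1)$. Suppose that $\Sigma$ has an $r$-wall but no $(c,g)$-twisted grid minor. Then there is a set $X$ with $|X|\le6c$ such that some balanced block of $\Sigma-X$ meets at least $g$ rows of the wall.

*Proof.* **I. A balanced subwall.** Contract the wall to a grid, switching where necessary. Cut the grid into $(2g+1)^2$ square cells of side $12cg$.

Suppose no cell is balanced. Contract a spanning tree of each cell with two odd coordinates. By (C), the cell between two neighboring contracted cells provides a connection of either sign. So every signing of the $(g+1)\times(g+1)$ grid is a minor of $\Sigma$. The signing whose negative edges are $c$ disjoint edges of the first row contains a $(c,g)$-twisted grid minor, a contradiction.

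Hence the wall has a balanced $12cg$-subwall. Switch so that it is positive. Rows and columns now refer to this subwall.

**II. The set $X$.** Take $12c$ disjoint $g$-subwalls $S_k$ along its left side, one below another. On each row through $S_k$, take the first node to the right of $S_k$, and let $A_k$ be the set of these nodes.

Apply (B) to $A_k$ in $\Sigma-V(S_k)$. If there were $c$ disjoint negative $A_k$-paths, they would form a twisted grid minor together with $S_k$. So some set $X_k$ of at most $2c-2$ nodes, disjoint from $S_k$, meets all negative $A_k$-paths that avoid $S_k$.

Call two indices $k,k'$ adjacent if $X_k$ meets $S_{k'}$ or $X_{k'}$ meets $S_k$. The average degree is at most $4c-4$, so three of the $12c$ indices are pairwise nonadjacent. Rename them $1,2,3$ from top to bottom. Then $X=X_1\cup X_2\cup X_3$ avoids $S_1,S_2,S_3$.

**III. The block.** For each $k\le3$, choose two rows through $S_k$ that avoid $X$. Choose also two columns to the right of the $S_k$ that avoid $X$. Join $S_1$ to $S_3$ along the two outermost chosen rows and the farther column. Join $S_1$ to $S_2$, and $S_2$ to $S_3$, along the other rows and the nearer column.

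These three paths are disjoint. Together with $S_1,S_2,S_3$ they form a positive 2-connected subgraph $H$ of $\Sigma-X$. Every edge of $H$ that leaves $S_k$ ends in $A_k$. Let $U$ be the block of $\Sigma-X$ containing $H$. It meets at least $g$ rows.

Suppose $U$ is not balanced. By (C), it contains a negative path between two nodes of $H$. This path has a negative subpath $Q$ that meets $H$ exactly in its ends. Choose $k\le3$ such that $S_k$ contains neither end.

In $H$ there are two disjoint paths from the ends of $Q$ to $S_k$. Stopped just before they enter $S_k$, they end in $A_k$. Together with $Q$ they form a negative path between two nodes of $A_k$ that avoids $S_k$ and $X_k$. It contains a negative $A_k$-path, contrary to the choice of $X_k$. □

*Proof of Statement 4.* We may assume $g\ge6c+2$. Take $r$ from Lemma 3 and $q$ from (A). Let $\Sigma$ have no $(c,g)$-twisted grid minor. We prove the following by induction on the number of nodes: for every $Z$ with $|Z|\le3q$, there is a rooted balanced decomposition whose apex sets have size at most $4q$ and whose root apex set contains $Z$. This gives the statement with $w=4q$.

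If $\Sigma$ has at most $3q$ nodes, one bag suffices. Otherwise enlarge $Z$ to exactly $3q$ nodes. We choose sets $X$ and $U$ according to two cases.

1. Some $X$ with $|X|<q$ leaves no heavy component. Take this $X$, and let $U=\varnothing$.
2. No such $X$ exists. Then (A) provides a wall, and Lemma 3 provides $X$ and a balanced block with node set $U$.

For each component $Y$ of $\Sigma-X-U$, let $Z_Y=\partial Y\cup(Z\cap Y)$. We claim that $|Z_Y|<3q$.

In case 1 this holds because $|\partial Y|<q$ and $|Z\cap Y|\le2q$. In case 2, since $U$ is a block, $\partial Y\subseteq X\cup\{v\}$ for some $v\in U$. One of the $g$ rows meeting $U$ avoids $X\cup\{v\}$. So the heavy component of $\Sigma-X-v$ meets $U$ and differs from $Y$. Hence $|Z\cap Y|<q$, and $|Z_Y|<q+6c+1<3q$.

In particular, $Y\cup\partial Y$ misses a node of $Z$. The induction hypothesis therefore applies to $\Sigma[Y\cup\partial Y]$ and $Z_Y$. Attach the roots of all these decompositions to a new root, with bag $Z\cup X\cup U$ and apex set $Z\cup X$.

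The new apex set has at most $4q$ nodes. The rest of the bag lies in $U$, so it is balanced. The new bag meets the root bag for $Y$ exactly in $Z_Y$. This set lies in the apex set of the child and has at most one node outside $Z\cup X$. Thus we have the required decomposition. □
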